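\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\esupp}{esupp}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title{Sparse Multiple Kernel Learning: \\ Support Identification via a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse multiple kernel learning selects a few kernels from a finite family by penalizing a sum of Hilbert norms. The problem is solved iteratively, so the selection is in practice read from an iterate. Garrigos, Rosasco and Villa proved that the support of the forward-backward iterates eventually lies between the support and the extended support of their limit, and equals the former under a qualification condition. Their proof extends the theory of mirror-stratifiable functions to Hilbert spaces. We prove the same theorems in a few lines, directly from the definition of the algorithm. Thresholding moves every block that it keeps by exactly the threshold, and it suffices to pass to the limit in this identity. The argument needs no convex analysis and no bound on the step size. Unlike the earlier elementary approaches to identification, it does not use that the limit is a minimizer or a fixed point.
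\end{abstract}

\section{Introduction}

In supervised learning, a function is estimated from examples $(x_i,y_i)\in\R^d\times\R$, $1\leq i\leq m$. A kernel method looks for it among the linear forms in a feature map. When several feature maps are plausible, one can use them all and leave the choice to a sparsity-inducing penalty \cite{BacLanJor04}. It then matters whether an algorithm, stopped after finitely many steps, makes the same choice as the exact solution.

\smallskip

\noindent\textbf{Sparse Multiple Kernel Learning}.
We work in the setting of \cite{GarRosVil18}. For $g\in\{1,\dots,G\}$, let $\Phi_g\colon\R^d\to H_g$ be a feature map into a real Hilbert space, whose dimension may be infinite. Put $H=H_1\times\dots\times H_G$, and define bounded operators $X_g\colon H_g\to\R^m$ and $X\colon H\to\R^m$ by
\[
X_gw_g=\big(\langle\Phi_g(x_i),w_g\rangle\big)_{i=1}^m,\qquad Xw=\sum_{g=1}^G X_gw_g .
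\]
Given $\lambda>0$ and $y=(y_i)_{i=1}^m$, the problem is\footnote{The problem is displayed in \cite{GarRosVil18} with $1/(2m)$ in front of the loss, but the algorithm, theorems and proofs there correspond to the factor $1/2$ used here. Replacing $\lambda$ by $m\lambda$ converts one convention into the other.}
\begin{equation}\label{MKL}\tag{MKL}
\min_{w\in H}\ \lambda\sum_{g=1}^G\|w_g\|+\frac12\|Xw-y\|^2 .
\end{equation}
If the $\Phi_g$ extract disjoint groups of coordinates, this is the group lasso \cite{YuaLin06}.

\smallskip

\noindent\textbf{The Iterative Kernel Thresholding Algorithm}.
The forward-backward method for \eqref{MKL} can be run on coefficients $\alpha_g\in\R^m$ \cite{MosRosSan10,GarRosVil18}. Write $K_g=X_gX_g^*$ for the kernel matrices, and $K\alpha=\sum_gK_g\alpha_g$. Starting from any $\alpha^0\in\R^{m\times G}$, with a step size $\tau>0$, one computes for all $n\in\N$ and all $g$
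\begin{equation}\label{IKTA}\tag{IKTA}
\begin{array}{|l}
w_g^n=X_g^*\alpha_g^n,\\[2pt]
\beta_g^n=\alpha_g^n-\tau(K\alpha^n-y),\quad z_g^n=X_g^*\beta_g^n,\\[2pt]
\alpha_g^{n+1}=
\begin{cases}
0&\text{if }\|z_g^n\|\leq\lambda\tau,\\
\big(1-\frac{\lambda\tau}{\|z_g^n\|}\big)\beta_g^n&\text{otherwise.}
\end{cases}
\end{array}
\end{equation}
The two theorems of \cite{GarRosVil18} describe which blocks $w_g^n$ are nonzero when $n$ is large. The purpose of this note is to give them a direct proof.

\section{Main results}

Both theorems concern convergent sequences of iterates. We first recall the classical fact that small steps produce such sequences (see e.g.\ \cite{ComWaj05}).\footnote{In \cite{GarRosVil18} the step size condition is written $\tau<2\|K\|^{-1}$. It guarantees convergence if $\|K\|$ is read as $\|\sum_gK_g\|=\|X\|^2$, but not if it is the spectral norm of $[K_1,\dots,K_G]$. For instance, $m=1$, $G=4$, $H_g=\R$, $X_g=1$, $y=0$, $\lambda=1$ and $\tau=\alpha_g^0=3/4$ give $w_g^n=\frac34(-1)^n$. We prove Theorems~\ref{T:exact} and~\ref{T:extended} for every $\tau>0$, so they cover both readings.}

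\begin{proposition}\label{P:cv}
If $\tau\|X\|^2<2$, the iterates $w^n$ of \eqref{IKTA} converge in norm to a solution of \eqref{MKL}.
\end{proposition}

The kernels selected by $w\in H$ form its \textit{support}, $\supp(w)=\{g:w_g\neq0\}$. The first theorem recovers the support of the limit $\bar w$ under the qualification condition
\begin{equation}\label{QC}\tag{QC}
(\forall g\notin\supp(\bar w))\quad\|X_g^*(X\bar w-y)\|<\lambda .
\end{equation}

\begin{theorem}[Exact support recovery \cite{GarRosVil18}]\label{T:exact}
Let $\tau>0$, and suppose that the iterates $w^n$ of \eqref{IKTA} converge to a point $\bar w$ satisfying \eqref{QC}. Then $\supp(w^n)=\supp(\bar w)$ for all sufficiently large $n$.
\end{theorem}

An example from \cite{GarRosVil18} shows that \eqref{QC} cannot simply be dropped.

\begin{example}\label{Ex}
Take $m=G=1$, $H_1=\R$, $X_1=y=\lambda=1$ and $\tau\in\left]0,1\right[$. For $\alpha^0\geq0$ we get $w^n=(1-\tau)^n\alpha^0\to0$. If $\alpha^0>0$, no iterate has the support of the limit.
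\end{example}

The main theorem needs no qualification condition. It confines the superfluous kernels to the \textit{extended support}
\[
\esupp(\bar w)=\{g:\|X_g^*(X\bar w-y)\|=\lambda\}.
\]

\begin{theorem}[Extended support control \cite{GarRosVil18}]\label{T:extended}
Let $\tau>0$, and suppose that the iterates $w^n$ of \eqref{IKTA} converge to $\bar w$. Then, for all sufficiently large $n$,
\[
\supp(\bar w)\subset\supp(w^n)\subset\esupp(\bar w).
\]
\end{theorem}

In Example~\ref{Ex}, the lower bound is attained for $\alpha^0=0$ and the upper bound for $\alpha^0>0$.

Our proof rests on one observation. The extended support is defined by an \emph{equation}, and each nonzero block $w_g^{n+1}$ satisfies that equation up to terms which tend to zero. So a block that is nonzero infinitely often belongs to the extended support.

\smallskip

\noindent\textbf{Relation with previous works:}
Finite identification was studied for the $\ell^1$ penalty in \cite{HalYinZha08,BreLor08}, and for partly smooth penalties, under nondegeneracy, in \cite{LiaFadPey17}. We know of three routes to a statement like Theorem~\ref{T:extended}.

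The route of \cite{GarRosVil18}, which follows \cite{FadMalPey17}, builds a primal and a dual stratification. It pairs them through quasirelative interiors of subdifferentials, and proves an abstract identification result for such pairings.

A second route is taken for scalar blocks in \cite{HalYinZha08} and \cite[Theorem 3.9]{GarRosVil20}. Nonexpansiveness estimates show that each iteration with a nonzero coordinate outside the extended support reduces the squared distance to a minimizer by a fixed amount. This also bounds the number of such iterations, which our argument does not do.

The third and shortest route shows that the input of the thresholding converges to an interior point of the region mapped to zero. It appears, in finite dimension, in \cite[Lemma 1]{NutSchHar17}, \cite[Lemmas 1 and 2]{BarIut19} and, without nondegeneracy, \cite[Theorem 1]{IutMal20}. The last result bounds the support in terms of the values of the proximity operator on a ball. To reach Theorem~\ref{T:extended} along this route, one has to
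\begin{enumerate}
\item[(a)] rewrite \eqref{IKTA} as a thresholding iteration in $H$;
\item[(b)] show that $\bar w$ is a fixed point, or a minimizer;
\item[(c)] deduce, by separating the zero and nonzero blocks of $\bar w$, that $g\notin\esupp(\bar w)$ forces both $\bar w_g=0$ and $\|X_g^*(X\bar w-y)\|<\lambda$;
\item[(d)] pass to the limit to get $\|z_g^n\|<\lambda\tau$ for large $n$.
\end{enumerate}
Our proof keeps one of the two cases of (a), and one passage to the limit. Steps (b) and (c) disappear. Remark~\ref{R} shows that they are not used implicitly either.

The ingredients have precedents. The vector in identity \eqref{E:key} below is, up to scaling, a block of the usual forward-backward subgradient, called $\eta^n$ in \cite{GarRosVil18}. For scalar blocks, the fact that it lies on the boundary of the thresholding interval is one step of the proof of \cite[Theorem 3.9]{GarRosVil20}. Identifying activity by passing to the limit in a closed condition is the principle of Lewis and Wright \cite[Corollary 2.5]{LewWri09}, which is the earlier idea closest to ours. They apply it, near a critical point in finite dimension, to closed pieces of a subdifferential graph, and their Example 3.3 lists these pieces for the Euclidean norm. A similar limit is taken for screening rules in \cite[Proposition 14]{NdiFerGra16}. Our contribution is to notice that the closed condition can be read off the update formula, and that it gives the whole theorem with nothing known about $\bar w$.

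\section{Proofs}

Section~\ref{SS:cv} is a standard argument, included for completeness. The two theorems are proved in Sections~\ref{SS:extended} and~\ref{SS:exact}, which do not depend on it and can be read first.

\subsection{Proof of Proposition \ref{P:cv}}\label{SS:cv}

Let $R(w)=\lambda\sum_g\|w_g\|$. The iterates lie in the finite-dimensional space $V=\prod_g\im X_g^*$. Projecting onto $V$ preserves $Xw$ and does not increase $R(w)$. Since the objective is continuous and coercive on $V$, \eqref{MKL} has a solution. By Fermat's rule, $v$ is a solution if and only if $-X^*(Xv-y)\in\partial R(v)$.

As $K\alpha^n=Xw^n$, we have $z^n=w^n-\tau X^*(Xw^n-y)$. Set $p^n=(z^n-w^{n+1})/\tau$. In both cases of \eqref{IKTA}, $\|p_g^n\|\leq\lambda$ and $\langle p_g^n,w_g^{n+1}\rangle=\lambda\|w_g^{n+1}\|$. By Cauchy--Schwarz,
\begin{equation}\label{E:sub}
(\forall u\in H)\quad R(u)\geq R(w^{n+1})+\langle p^n,u-w^{n+1}\rangle ,
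\end{equation}
that is, $p^n\in\partial R(w^{n+1})$. Let $v$ be a solution, $a=w^n-v$ and $b=w^{n+1}-v$. Monotonicity of $\partial R$ gives $\langle p^n+X^*(Xv-y),b\rangle\geq0$, whence
\[
\langle a-b,b\rangle\geq\tau\langle Xa,Xb\rangle\geq-\tfrac{\tau}{4}\|X(a-b)\|^2 .
\]
It follows that
\begin{align*}
\|a\|^2-\|b\|^2&=\|a-b\|^2+2\langle a-b,b\rangle\\
&\geq\big(1-\tfrac\tau2\|X\|^2\big)\|w^n-w^{n+1}\|^2 .
\end{align*}
So $\|w^n-v\|$ is nonincreasing and $w^n-w^{n+1}\to0$. Being bounded in $V$, the sequence has a cluster point $\bar w$. Along the corresponding subsequence, \eqref{E:sub} yields $-X^*(X\bar w-y)\in\partial R(\bar w)$, so $\bar w$ is a solution. Taking $v=\bar w$ shows that $\|w^n-\bar w\|$ decreases to zero. \qed

\subsection{Proof of Theorem \ref{T:extended}}\label{SS:extended}

Since $K\alpha^n=Xw^n$, we have $z_g^n=w_g^n-\tau X_g^*(Xw^n-y)$. If $w_g^{n+1}\neq0$, the second case of \eqref{IKTA} applies, so $z_g^n-w_g^{n+1}=\lambda\tau z_g^n/\|z_g^n\|$. Taking norms,
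\begin{equation}\label{E:key}
\big\|w_g^n-w_g^{n+1}-\tau X_g^*(Xw^n-y)\big\|=\lambda\tau .
\end{equation}
If this happens for infinitely many $n$, then in the limit $\|X_g^*(X\bar w-y)\|=\lambda$, that is, $g\in\esupp(\bar w)$. Hence $w_g^n$ is eventually zero for each $g\notin\esupp(\bar w)$. It is eventually nonzero for each $g\in\supp(\bar w)$, because $w_g^n\to\bar w_g\neq0$. As there are finitely many $g$, the theorem follows. \qed

\begin{remark}\label{R}
The proof never uses the rule that decides when a block is set to zero. It therefore applies word for word if the algorithm may also replace any $\alpha_g^{n+1}$ by $0$ at any iteration, for instance to respect a budget on the number of kernels. For such variants, the conclusions of steps (b) and (c) can be false. Indeed, discarding every block gives $\bar w=0$, however large the $\|X_g^*y\|$ are.
\end{remark}

\subsection{Proof of Theorem \ref{T:exact}}\label{SS:exact}

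By \eqref{QC}, no index outside $\supp(\bar w)$ belongs to $\esupp(\bar w)$. Thus $\esupp(\bar w)\subset\supp(\bar w)$, and both inclusions in Theorem~\ref{T:extended} are equalities. \qed

\end{document}
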